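# The optimal accelerated rate for federated learning with arbitrary client sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, the clients that answer in a round form a random set whose law can be non-uniform and strongly correlated. We determine how this law affects the number of rounds needed for smooth strongly convex optimization.

To every sampling we attach one number $\Lambda$, the smallest constant such that, for all $m$, a mean over the clients can be estimated from $m$ rounds with relative error $\Lambda/(m+1)$. We prove that the optimal round complexity is
$$\tilde\Theta\Big(\big(1/p_{\min}+\Lambda\sqrt\kappa\big)\log(1/\varepsilon)\Big),$$
where $\kappa$ is the condition number and $p_{\min}$ is the smallest participation probability. The hidden logarithms depend on neither $\kappa$ nor $\varepsilon$.

The upper bound is attained by a new multi-scale accelerated method with stateless clients. The lower bound holds for all randomized first-order methods with any fixed number of local steps. As a consequence, two samplings with identical pairwise participation probabilities can differ in complexity by a factor of about $\sqrt n$, where $n$ is the number of clients. No analysis based on these probabilities alone can therefore be tight.

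## 1 Introduction

We study the federated optimization problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\sum_{i=1}^n w_if_i(x)\Big],\tag{1}$$
where the weights $w_i>0$ sum to one, client $i$ holds a convex $L$-smooth loss $f_i$, and $f$ is $\mu$-strongly convex. In round $t$ the server can reach only the clients in a random set $S^t\subseteq[n]$.

Following the dissertation of Horváth [1, Section 1.6.3], we let $S^1,S^2,\dots$ be independent copies of an *arbitrary sampling* $S$. This allows rare clients, regional outages, and any other dependence among the clients within a round.

In [1], a sampling is summarized by the probabilities $p_i=\Pr(i\in S)$ and $\mathbf P_{ij}=\Pr(i,j\in S)$. For any $v$ with $\mathbf P-pp^\top\preceq\mathrm{Diag}(p_1v_1,\dots,p_nv_n)$, the variance lemma there gives
$$\mathbb E\Big\|\sum_{i\in S}\frac{w_i}{p_i}d_i-\sum_{i=1}^nw_id_i\Big\|^2\le M\sum_{i=1}^nw_i\|d_i\|^2,\qquad M:=\max_i\frac{w_iv_i}{p_i}.\tag{2}$$
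Chapters 5 and 8 of [1] use this lemma to bound the slowdown of particular non-accelerated methods. These bounds do not say how much of the slowdown is unavoidable, which leads to our question:

*Given a sampling $S$, how many rounds does the best possible method need?*

## 2 Related work

### 2.1 Arbitrary sampling

Arbitrary samplings were first studied for coordinate and dual methods [2, 3], and were later combined with acceleration [4, 5]. Katyusha [6] and RPDG [7] are optimal when one uniformly random component is used per step. Accelerated federated methods with client sampling appear in [8, 9].

The closest upper bound is that of L-Katyusha with arbitrary sampling [5]. Let $\tau$ be the expected number of rounds needed to see every client. With the estimator (2) and a full gradient every $\tau$ steps on average, its guarantee is
$$\mathcal O\Big(\big(\tau+(1+\sqrt{M\tau})\sqrt\kappa\big)\log\tfrac1\varepsilon\Big)\text{ rounds},\qquad\kappa:=L/\mu.\tag{3}$$

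### 2.2 Lower bounds

Woodworth and Srebro [10] show that randomized methods need $\Omega(n+\sqrt{n\kappa}\log\frac1\varepsilon)$ component queries. Arjevani and Shamir [11] treat full participation. Under Hessian similarity, lower bounds are known for one client at a time [12] and for a cap on the number of clients per round [13]. These results depend on how many clients can be contacted. We know of no tight result for (1) in terms of a prescribed joint law.

### 2.3 Client availability

Another line of work designs methods for unknown, periodic or non-stationary availability, mostly for non-convex stochastic problems [14, 15, 16]. Our law is fixed and known but otherwise unrestricted, and our goal is the optimal accelerated rate.

### 2.4 Tools from earlier work

Our method uses several existing ideas:

- choosing weights after the sample is seen, as in post-stratification [17];
- anchoring iterates at snapshots [6];
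- nested and tree-structured gradient estimators [18, 19];
- acceleration through averaging and optimism [20];
- randomized debiasing [21].

Our hard instance is a tensor-valued version of Nesterov's chain [22]. We pass from span arguments to general methods by a random rotation, in the spirit of [10, 23].

## 3 Contributions

### 3.1 The parameter that determines the rate

We introduce the *participation number* $\Lambda$ and show that it determines the accelerated rate for every sampling, up to logarithms (Corollary 5).

### 3.2 New algorithm: Dyadic-Katyusha

A general sampling can be unreliable on many time scales at once. Our method keeps a snapshot, an anchor and a damping term on each dyadic scale. It uses no client state and no local steps (Theorem 3).

### 3.3 A lower bound for every sampling

We turn any hard instance of mean estimation into a hard instance of (1) with convex quadratic losses. For ill-conditioned problems this gives $\Omega(\Lambda\sqrt\kappa\log\frac1\varepsilon)$ rounds, with no logarithmic loss (Theorem 4).

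### 3.4 Polynomial separations

We compute $\Lambda$ for independent and two-stage samplings, where our rate can be polynomially better than (3). We also show that neither the matrix $\mathbf P$ nor the natural waiting-time bound captures the complexity (Section 8).

## 4 Notation and assumptions

For a family $d=(d_i)_{i\in[n]}$ of vectors, let $\bar d=\sum_iw_id_i$ and $\|d\|_w^2=\sum_iw_i\|d_i\|^2$. We write $w_{\min}=\min_iw_i$ and $U_m=S^1\cup\dots\cup S^m$, with $U_0=\emptyset$. Constants in $\mathcal O,\Omega,\Theta$ are absolute.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^\star$ and minimum $f^\star$.

**Assumption 2.** The sets $S^t$ are i.i.d., their law is known, and $p_{\min}:=\min_ip_i>0$.

The expected cover time $\tau=\mathbb E\min\{m:U_m=[n]\}$ satisfies $1/p_{\min}\le\tau\le(2+\ln n)/p_{\min}$.

**Methods.** In round $t$ the server observes $S^t$ and sends arbitrary messages to its members. Each member separately makes at most $Q$ adaptive queries for $(f_i(x),\nabla f_i(x))$ and sends an arbitrary reply. The budget $Q$ can be any finite number that does not depend on the dimension. Memory, computation and shared randomness are unrestricted, and we make no span assumption.

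Let $T^\star(\varepsilon)$ be the least $T$ for which some $T$-round method, started at $x^0$, outputs $\hat x$ with
$$\Pr\big(\|\hat x-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2\big)\ge\tfrac12$$
on every problem satisfying Assumption 1, in every dimension.

## 5 The participation number

An *aggregation rule* maps each set $U\subseteq[n]$ to a vector $\theta(U)\in\mathbb R^n$ supported on $U$. Its entries may be negative, and it may be biased.

**Definition.** For $m\ge0$, let
$$V(m):=\min_\theta\ \max_{d\in\mathbb R^n,\ \|d\|_w\le1}\ \mathbb E\Big(\sum_i\theta_i(U_m)d_i-\bar d\Big)^2,\qquad \Lambda:=\sup_{m\ge0}\,(m+1)\sqrt{V(m)}.$$

The minimization is a convex program that involves only $w$ and the law of $S$. Applied coordinatewise, an optimal rule has mean squared error at most $V(m)\|d\|_w^2$ for vectors $d_i$ as well. Since $V(0)=1$, we have $\Lambda\ge1$.

**Lemma 1.**

(i) For every $m$,
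$$V(m)=\max_{u_1,\dots,u_n\in\mathbb R^n,\ \|u\|_w\le1}\ \mathbb E\,\mathrm{dist}^2\big(\bar u,\ \mathrm{span}\{u_i:i\in U_m\}\big).$$

(ii) $V(m+k)\le(1-p_{\min})^kV(m)$. In particular, the supremum defining $\Lambda$ is attained.

(iii) We have
$$\frac13\max_{\emptyset\ne\mathcal I\subseteq[n]}\frac{\sqrt{w(\mathcal I)}}{\Pr(S\cap\mathcal I\ne\emptyset)}\ \le\ \Lambda\ \le\ \mathcal O\big(1+\sqrt{M/p_{\min}}\big),\qquad w(\mathcal I):=\sum_{i\in\mathcal I}w_i.$$

The bias of an optimal rule can be removed by waiting a random number of rounds.

**Lemma 2.** For $\eta\in(0,1]$ there is a procedure $\mathrm{Poll}(d,\eta)$ that uses $\mathcal O(\Lambda/\eta)$ fresh rounds in expectation and returns a linear combination of the vectors $d_i$ of the clients it sees. Its output has mean $\bar d$ and variance at most $\eta^2\|d\|_w^2$.

## 6 The Dyadic-Katyusha algorithm

Fix $J\ge1$, and set $N=2^J$ and $\ell=J+1$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and define
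$$t'=t-2^{\nu(t)},\qquad b_j(t)=2^j\lfloor(t-1)/2^j\rfloor.$$
A *census* computes an exact gradient by waiting until every client has appeared.

**Algorithm 1: one epoch.** The input is $(x_0,z_0,W)$ and a step size $\gamma$.

1. Set $c=W/\ell$ and obtain $\hat g_0=\nabla f(x_0)$ by a census.
2. For $t=1,\dots,N$, set
$$z_t=z_0-\gamma\sum_{j=0}^J\Big(\hat g_{t-1}+\sum_{b_j(t)<r<t}\hat g_r\Big),\tag{4}$$
$$x_t=\frac{z_t+(t-1)x_{t-1}+c\sum_{j=0}^{\nu(t)}x_{t-2^j}}{t+c(\nu(t)+1)}.\tag{5}$$
If $t<N$, set
$$\hat g_t=\hat g_{t'}+\mathrm{Poll}\Big(\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big)_{i\in[n]},\ 2^{-\nu(t)}/\sqrt\ell\Big).\tag{6}$$
If $t=N$, obtain $\hat g_N=\nabla f(x_N)$ by a census.
3. Return $(x_N,z^+,W+N)$, where $z^+=z_0-\gamma\sum_{t=1}^N\hat g_t$.

The full method takes $J$ to be the smallest positive integer with $\Lambda\ell^{3/2}2^J\ge\tau$, and sets $W_0=6\ell\sqrt\kappa$ and $\gamma=1/(\mu W_0)$. A *cycle* from a point $x$ runs $\lceil3W_0/N\rceil$ consecutive epochs starting at $(x,x,W_0)$. The next cycle starts from the last $x_N$.

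Each of the three updates has its own purpose. In (6), a difference that will be reused for $2^j$ steps is measured $2^j$ times more accurately, so all scales cost the same. The anchors in (5) pay for the variance of these differences. A reused error also becomes correlated with later iterates, and the restarted partial sums in (4) pay for that correlation.

A participating client receives at most two points and returns one vector.

## 7 Convergence guarantees

### 7.1 Upper bound

**Theorem 3.** Under Assumptions 1 and 2, after $k$ cycles Dyadic-Katyusha holds a point $x^k$ with
$$\mathbb Ef(x^k)-f^\star\le2^{-k}\big(f(x^0)-f^\star\big).$$
The expected number of rounds per cycle is
$$\mathcal O\Big(\tau+\Lambda\sqrt\kappa\,\log^{5/2}(2+\tau/\Lambda)\Big).$$

By Lemma 1(iii), this is never worse than (3), apart from the logarithm.

### 7.2 Lower bound

**Theorem 4.** There is an absolute constant $C$ such that the following holds. Let Assumption 2 hold, and let $\kappa\ge6$ and $\max_iw_i\le2/3$. Fix any $T$-round method. For each inequality below there is a problem with $L$-smooth, $\mu$-strongly convex quadratics $f_i$ and $x^\star\ne x^0$ on which it holds with probability at least $3/4$.

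(a) If $\Lambda\sqrt\kappa\ge C/p_{\min}$, then
$$\|\hat x-x^\star\|^2\ge\frac1{16}\exp\Big(-\frac{CT}{\Lambda\sqrt\kappa}\Big)\|x^0-x^\star\|^2.$$

(b) In all cases,
$$\|\hat x-x^\star\|^2\ge\frac18\Big(\frac{w_{\min}}5\Big)^{40p_{\min}T+4}\|x^0-x^\star\|^2.$$

The condition on the weights excludes the case where one client holds almost the whole objective and can nearly solve it by local steps.

The proof assigns client $i$ a vector $a_i$, built from Lemma 1(i). The minimizer has the form $(\phi,\phi^{\otimes2},\phi^{\otimes3},\dots)$, and a query to client $i$ can only remove the last factor of a tensor or append $a_i$. Over a short window, the vectors of the available clients span a space far from $\phi$. Hence each window lets the method recover only a constant number of additional tensor factors on average.

### 7.3 Main result

**Corollary 5.** Let Assumption 2 hold, and let $\kappa\ge6$, $\max_iw_i\le2/3$ and $\varepsilon\le\min\{1/\kappa,(w_{\min}/5)^{10}\}$. Then
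$$\Omega\Big(\frac{1/p_{\min}+\Lambda\sqrt\kappa}{\log(5/w_{\min})}\Big)\ \le\ \frac{T^\star(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \mathcal O\Big(\frac{\log(2n)}{p_{\min}}+\Lambda\sqrt\kappa\,\log^{5/2}(2+\tau/\Lambda)\Big).$$
If $\Lambda\sqrt\kappa\ge C/p_{\min}$, the lower bound improves to $\Omega(\Lambda\sqrt\kappa)$.

*Proof.* For the upper bound, run $\lceil\log_2(4\kappa/\varepsilon)\rceil$ cycles, so that $\mathbb E\|x^k-x^\star\|^2\le\frac\varepsilon4\|x^0-x^\star\|^2$. Stop the method at four times its expected number of rounds and apply Markov's inequality twice. For the lower bound, use Theorem 4(a) when it applies and Theorem 4(b) otherwise. ∎

**Interpretation.** Partial participation multiplies Nesterov's rate by $\Lambda$ and adds the time spent waiting for the rarest client. In the worst case, client memory and local steps improve on this by logarithmic factors at most.

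## 8 Special cases

### 8.1 Uniform sampling

Let $w_i=1/n$ and let $S$ be a uniform subset of size $b$. Then $M\le1/b$, and Lemma 1(iii) gives $\Lambda=\Theta(1+\sqrt n/b)$. This recovers the rate of minibatch Katyusha [6] up to logarithms. For $b=1$ it recovers the $\sqrt{n\kappa}$ lower bound of [10] in our model.

### 8.2 Independent and two-stage sampling

Partition the clients into groups $\mathcal G_j$. In each round, group $j$ is active with probability $\pi_j$, and client $i$ of an active group appears with probability $q_i$. All these choices are independent, so $p_i=\pi_jq_i$. Taking every $\pi_j=1$ gives independent sampling.

**Proposition 6.** For two-stage sampling,
$$\Lambda=\Theta\Big(1+\max_j\frac{\sqrt{w(\mathcal G_j)}}{\pi_j}+\max_i\frac{\sqrt{w_i}}{p_i}\Big).$$

For example, take uniform weights, $n^{1/3}$ equal groups, $\pi_j=n^{-1/6}$ and $p_i=n^{-1/2}$. Then $\Lambda=\Theta(1)$, so correlated outages leave the accelerated term unchanged up to logarithms.

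In contrast, applying (2) to the indicator of a group gives $M\ge w(\mathcal G_j)(1-\pi_j)/\pi_j$. The coefficient of $\sqrt\kappa$ in (3) is therefore $\Omega(n^{1/6})$.

### 8.3 The probability matrix does not determine the rate

**Proposition 7.** For $n\ge4$ and uniform weights, there are two samplings with the same matrix $\mathbf P$, and with all $p_i=n^{-1/2}$, whose participation numbers are $\Theta(1)$ and $\Theta(\sqrt n)$.

For $\kappa\ge C^2n$, their round complexities thus differ by a factor $\tilde\Theta(\sqrt n)$.

### 8.4 Waiting for groups of clients is not the only obstacle

In Sections 8.1 and 8.2, the lower bound in Lemma 1(iii) is tight. One might expect it to be tight always, since standard hard chains work by making a method wait for some group of clients. It is not.

**Proposition 8.** For $n=q^6$ with $q\ge2$ and uniform weights, there is a sampling with $\Pr(S\cap\mathcal I\ne\emptyset)\ge\sqrt{w(\mathcal I)}$ for every $\mathcal I\subseteq[n]$, and yet $\Lambda=\Omega(n^{1/24})$.

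## 9 Concluding remarks

### 9.1 Summary

For smooth strongly convex federated learning, the cost of an arbitrary sampling is determined up to logarithms by $p_{\min}$ and by how quickly the sampling reveals a mean.

### 9.2 Future research work

- A factor $\log^{5/2}(2+\tau/\Lambda)$ separates the accelerated terms of our two bounds.
- The method needs the law of $S$, and the program for the optimal rules has exponential size in general. Any explicit rules can be substituted, with $\Lambda$ replaced by the constant they achieve.
- The weights are chosen after a window has ended, so the server must see individual messages. We do not know whether the same rate is attainable with secure aggregation.
- The hard instances have dimension exponential in $T$. A polynomial-dimensional construction would be of interest.

## A Appendix: Technicalities

### A.1 Proof of Lemma 1

(i) Let $\Sigma_\theta=\mathbb E(\theta(U_m)-w)(\theta(U_m)-w)^\top$. The inner maximum in the definition of $V(m)$ is the top eigenvalue of $\mathrm{Diag}(w)^{-1/2}\Sigma_\theta\mathrm{Diag}(w)^{-1/2}$. It therefore equals
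$$\max\Big\{\mathrm{tr}(\mathbf C\Sigma_\theta):\ \mathbf C\succeq0,\ \sum_iw_i\mathbf C_{ii}\le1\Big\}.$$
This is continuous and coercive in the values $\theta(U)$ on sets $U$ of positive probability, so the minimum over $\theta$ is attained.

The trace is convex in $\theta$ and linear in $\mathbf C$, and $\mathbf C$ ranges over a compact convex set. By the minimax theorem [24] we can exchange the two optimizations. The resulting outer maximum is attained by upper semicontinuity.

If $\mathbf C$ is the Gram matrix of $u_1,\dots,u_n$, the trace equals $\mathbb E\|\sum_i\theta_i(U_m)u_i-\bar u\|^2$. Minimizing separately for each value of $U_m$ gives the claim.

(ii) Apply an optimal rule to the first $m$ rounds. Then reset $\theta_i=w_i$ for every client in the set $U'$ seen in the next $k$ rounds. Given $U'$, the mean squared error is at most $V(m)\sum_{i\notin U'}w_i\|u_i\|^2$. Since $\Pr(i\notin U')\le(1-p_{\min})^k$, part (i) gives the claim.

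(iii) Let $\pi=\Pr(S\cap\mathcal I\ne\emptyset)$. The choice $d_i=\mathbf 1\{i\in\mathcal I\}/\sqrt{w(\mathcal I)}$ shows that $V(m)\ge w(\mathcal I)(1-\pi)^m$. For $m=\lfloor1/(2\pi)\rfloor$ we have $(1-\pi)^m\ge1/2$ and $m+1\ge1/(2\pi)$. This proves the lower bound.

Averaging (2) over $k$ rounds and using (i) gives $V(k)\le M/k$. By (ii), for $m\ge1$,
$$(m+1)^2V(m)\le\frac{(m+1)^2}{\lceil m/2\rceil}\,M\,e^{-p_{\min}\lfloor m/2\rfloor}=\mathcal O(M/p_{\min}).\qquad∎$$

### A.2 Proof of Lemma 2

Let $m=\lceil21\Lambda/\eta\rceil$ and $\sigma=\Lambda\|d\|_w/m$. Let $P_k$ be the estimate of $\bar d$ given by an optimal rule on the first $2^km$ rounds. Its error has $L^2$ norm at most $2^{-k}\sigma$.

Draw an independent integer $K\ge0$ with $\Pr(K\ge k)=3^{-k}$, wait $2^Km$ rounds, and return
$$P_0+\sum_{k\ge1}3^k\,\mathbf 1\{K\ge k\}\,(P_k-P_{k-1}).$$
The $k$-th term has $L^2$ norm at most $3(\sqrt3/2)^k\sigma$. Hence the series converges in $L^2$, and the output is within $21\sigma\le\eta\|d\|_w$ of $\bar d$ in $L^2$. Its mean telescopes to $\lim_k\mathbb EP_k=\bar d$. The expected number of rounds is $m\,\mathbb E2^K=2m$. ∎

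## B Appendix: Convergence analysis (proof of Theorem 3)

**Lemma 9 (one epoch progress).** If $W\ge31\gamma L\ell^2$, then Algorithm 1 satisfies
$$\mathbb E\Big[(W+N)(f(x_N)-f^\star)+\frac{\|z^+-x^\star\|^2}{2\gamma}\Big]\le W(f(x_0)-f^\star)+\frac{\|z_0-x^\star\|^2}{2\gamma}.$$

*Proof.* Write $F_t=f(x_t)-f^\star$ and $g_t=\nabla f(x_t)$. All iterates and estimates are square integrable, by induction on $t$.

A *block of level $j$* is an interval $B=(s,t]\subseteq(0,N]$ of integers with $t-s=2^j$ and $2^j\mid t$. For such a block, let
$$D_B=f(x_s)-f(x_t)-\langle g_t,x_s-x_t\rangle\ge0,\qquad G_B=\sum_{r\in B}\hat g_r.$$
We also set
$$\mathcal D=\sum_{\text{all }B}D_B,\qquad R_j=\sum_{B\text{ of level }j}\|G_B\|^2,\qquad\mathcal R=\sum_{j<J}R_j.$$
Convexity and smoothness of each $f_i$ give [22, Theorem 2.1.5]
$$\|g_t-g_s\|^2\le\sum_iw_i\|\nabla f_i(x_t)-\nabla f_i(x_s)\|^2\le2LD_B.\tag{7}$$

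For $1\le s<N$, let $\zeta_s$ be the error of the poll in step $s$. These errors are martingale differences. Unrolling (6) gives
$$\hat g_t-g_t=\sum_{s:\ s\le t<s+2^{\nu(s)}}\zeta_s,\tag{8}$$
where the sum is empty for $t\in\{0,N\}$. Let $Z=\sum_s4^{\nu(s)}\|\zeta_s\|^2$. The intervals $(s',s]$ are distinct blocks, so Lemma 2 and (7) give
$$\mathbb EZ\le\frac{2L}\ell\,\mathbb E\mathcal D.\tag{9}$$

*Step 1: the anchors.* By (5),
$$z_t-x^\star=(x_t-x^\star)+(t-1)(x_t-x_{t-1})+c\sum_{j=0}^{\nu(t)}(x_t-x_{t-2^j}).$$
Taking the inner product with $g_t$ and using convexity,
$$\langle g_t,z_t-x^\star\rangle\ge tF_t-(t-1)F_{t-1}+c\sum_{j=0}^{\nu(t)}\big(F_t-F_{t-2^j}+D_{(t-2^j,t]}\big).$$
When we sum over $t$, each of the $\ell$ levels telescopes. Since $c\ell=W$,
$$(W+N)F_N-WF_0+c\mathcal D\le\sum_{t=1}^N\langle g_t,z_t-x^\star\rangle.\tag{10}$$

*Step 2: the partial sums.* Let $\Delta=\sum_{t=1}^N\|\hat g_t-\hat g_{t-1}\|^2$. Expanding squares gives, for each $j$,
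$$\sum_t\Big\langle\hat g_t,\sum_{b_j(t)<r<t}\hat g_r\Big\rangle=\frac{R_j-R_0}2,\qquad\sum_t\langle\hat g_t,\hat g_{t-1}\rangle\ge\frac{R_0-\Delta}2.$$
By (4), it follows that $\sum_t\langle\hat g_t,z_t-z_0\rangle\le-\frac\gamma2(R_J+\mathcal R)+\frac{\gamma\ell}2\Delta$. Since $z^+=z_0-\gamma G_{(0,N]}$ and $R_J=\|G_{(0,N]}\|^2$,
$$\sum_t\langle\hat g_t,z_t-x^\star\rangle\le\frac{\|z_0-x^\star\|^2-\|z^+-x^\star\|^2}{2\gamma}-\frac\gamma2\mathcal R+\frac{\gamma\ell}2\Delta.\tag{11}$$
By (8) and orthogonality of martingale differences, $\mathbb E\sum_t\|\hat g_t-g_t\|^2\le\mathbb EZ$. With (7), (9) and $\ell\ge2$, this gives
$$\mathbb E\Delta\le4L\,\mathbb E\mathcal D+8\,\mathbb EZ\le12L\,\mathbb E\mathcal D.\tag{12}$$

*Step 3: the reused errors.* Fix $s$ with $1\le s<N$ and write $\nu=\nu(s)$. Both $z_s$ and
$$\bar z_s:=z_0-\gamma\sum_{j=\nu+1}^J\ \sum_{b_j(s)<r<s}\hat g_r$$
are determined before the poll in step $s$. Hence (8) gives
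$$\mathbb E\sum_t\langle g_t-\hat g_t,z_t-x^\star\rangle=\mathbb E\sum_s\Big\langle\zeta_s,\sum_{s<t<s+2^{\nu(s)}}(\bar z_s-z_t)\Big\rangle.\tag{13}$$
Only indices with $\nu\ge1$ contribute. For $s<t<s+2^\nu$, we have $b_j(t)=b_j(s)$ if $j>\nu$, and $b_j(t)\ge s$ if $j\le\nu$. Therefore
$$\bar z_s-z_t=\gamma\Big(\ell\hat g_{t-1}+(J-\nu)\hat g_s+\sum_{j=0}^J\ \sum_{\max\{b_j(t),s\}<r<t}\hat g_r\Big).$$

Split $(s,t-1]$ into blocks of decreasing levels, according to the binary expansion of $t-1-s$. Each inner sum above is a sum of $G_B$ over some of these blocks. A given block of level $j$ occurs for at most $2^j$ values of $t$, and $(s,s+2^\nu]$ contains $2^{\nu-j}$ blocks of level $j$.

Let $R_j(s)$ be the part of $R_j$ that comes from blocks inside $(s-2^\nu,s+2^\nu]$. By Cauchy–Schwarz,
$$\sum_{s<t<s+2^\nu}\|\bar z_s-z_t\|\le\gamma\ell\,2^\nu Y_s,\qquad Y_s:=\|\hat g_s\|+2^{-\nu/2}\sqrt{R_0(s)}+\sum_{k=1}^\nu2^{-k/2}\sqrt{R_{\nu-k}(s)}.$$
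For a fixed $\nu$, the intervals $(s-2^\nu,s+2^\nu]$ with $\nu(s)=\nu$ are disjoint. Minkowski's inequality thus gives
$$\Big(\sum_{s:\,\nu(s)\ge1}Y_s^2\Big)^{1/2}\le\sqrt{R_0}+\sqrt{R_0}+\sum_{k\ge1}2^{-k/2}\sqrt{\mathcal R}\le5\sqrt{\mathcal R}.$$
So the right-hand side of (13) is at most
$$5\gamma\ell\,\mathbb E\sqrt{Z\mathcal R}\le\frac\gamma2\mathbb E\mathcal R+\frac{25}2\gamma\ell^2\,\mathbb EZ\le\frac\gamma2\mathbb E\mathcal R+25\gamma\ell L\,\mathbb E\mathcal D.\tag{14}$$

*Step 4: conclusion.* Take expectations in (10) and insert (11)–(14). The terms in $\mathcal R$ cancel. The remaining error is $31\gamma\ell L\,\mathbb E\mathcal D$, which is at most $c\,\mathbb E\mathcal D$ by assumption. ∎

*Proof of Theorem 3.* We have $W_0^2=36\ell^2\kappa$ and $\gamma=1/(\mu W_0)$, so $W_0\ge31\gamma L\ell^2$. Since $W$ only grows, Lemma 9 applies to every epoch.

By strong convexity, the potential in Lemma 9 is at most $2W_0(f(x)-f^\star)$ at the start of a cycle from $x$. At the end of the cycle, $W\ge4W_0$. So each cycle halves the expected gap.

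For each $j<J$ there are $N/2^{j+1}$ steps with $\nu(t)=j$. By Lemma 2, an epoch takes
$$2\tau+\mathcal O(\Lambda\ell^{3/2}N)=\mathcal O(\Lambda\ell^{3/2}N)$$
rounds in expectation. A cycle therefore takes $\mathcal O(\Lambda\ell^{3/2}(W_0+N))$ rounds. Minimality of $J$ gives $\Lambda\ell^{3/2}N=\mathcal O(\tau+\Lambda)$ and $\ell=\mathcal O(\log(2+\tau/\Lambda))$, which proves the bound. ∎

## C Appendix: Lower bound (proof of Theorem 4)

We may assume that $x^0=0$ and $T\ge1$.

### C.1 From spans to arbitrary methods

Let $q_i(y)=\frac12\langle y,\mathbf B_iy\rangle-\langle c_i,y\rangle$ be strongly convex quadratics on a Euclidean space $Y$, and let $y^\star$ minimize $\sum_iw_iq_i$. Fix a unit vector $\xi\in\mathbb R^N$, and let $O$ be a Haar-distributed orthogonal map of $\mathbb R^N\otimes Y$. Define
$$f_i(x)=\tfrac12\langle Ox,(I\otimes\mathbf B_i)Ox\rangle-\langle\xi\otimes c_i,Ox\rangle.\tag{15}$$
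These functions have the same smoothness and strong convexity constants as the $q_i$. Their weighted sum is minimized at $x^\star=O^\top(\xi\otimes y^\star)$.

**Lemma 10.** Fix clients $i_1,\dots,i_R$ and subspaces $\{0\}=K_0\subseteq\dots\subseteq K_R\subseteq Y$ with $\nabla q_{i_s}(K_{s-1})\subseteq K_s$ for all $s$. Suppose a randomized procedure makes $R$ adaptive queries, the $s$-th one to $f_{i_s}$, and outputs $\hat x$. If $N$ is large enough in terms of $R$ and $\dim Y$, then with probability at least $9/10$,
$$\|\hat x-x^\star\|^2\ge\tfrac12\,\mathrm{dist}^2(y^\star,K_R).$$

*Proof.* Fix the procedure's random seed. We reveal $O$ gradually. After $s$ queries, we will have revealed a subspace $E_s\subseteq\mathbb R^N$ with $\dim E_s\le s\dim Y$ and $\xi\notin E_s$, together with the restriction of $O^\top$ to
$$Z_s=E_s\otimes Y+\xi\otimes K_s.$$
We maintain two properties. First, all answers so far are determined by the revealed data. Second, given these data, $O$ is uniform among the orthogonal maps with that restriction. Both hold at the start, with $E_0=\{0\}$.

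The next query $x$ is determined by the revealed data. So is the component of $Ox$ in $Z_s$, and hence so is the norm of the remaining component $z_\perp$. The direction of $z_\perp$ is uniform in $Z_s^\perp$.

Reveal $z_\perp$, view it as a linear map $Y\to\mathbb R^N$, and set $E_{s+1}=E_s+\mathrm{range}(z_\perp)$. Then $Ox\in E_{s+1}\otimes Y+\xi\otimes K_s$, and so $O\nabla f_{i_{s+1}}(x)\in Z_{s+1}$. Now reveal $O^\top$ on $Z_{s+1}$. This determines both the value and the gradient. At each point we condition on the action of $O$ or $O^\top$ on vectors that are already determined, so the second property is preserved.

It remains to show that $E_s$ stays almost orthogonal to $\xi$. Let $\xi_s$ be the unit vector along the component of $\xi$ orthogonal to $E_s$, and let $F=(E_s+\mathbb R\xi)^\perp$. Then
$$Z_s^\perp=(\xi_s\otimes K_s^\perp)\oplus(F\otimes Y).$$
Thus $z_\perp$ is distributed as a scalar multiple of $\xi_s\otimes g+\Gamma$, where $g$ and $\Gamma$ are standard Gaussian in $K_s^\perp$ and $F\otimes Y$.

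A nonzero vector in its range has the form $\langle g,y\rangle\xi_s+\Gamma y$. It is orthogonal to $E_s$, and its cosine with $\xi_s$ is at most $\|g\|/\sigma_{\min}(\Gamma)$. Hence
$$\mathrm{dist}^2(\xi,E_{s+1})\ge\Big(1-\frac{\|g\|^2}{\sigma_{\min}(\Gamma)^2}\Big)\mathrm{dist}^2(\xi,E_s).$$
For large $N$, the map $\Gamma$ is injective almost surely, so $\xi\notin E_{s+1}$. Moreover, $\Gamma^\top\Gamma/\dim F\to I$ in probability as $N\to\infty$, so the factor above tends to one in probability.

Treat $\hat x$ as one more query that receives no answer. Then $O\hat x\in E_{R+1}\otimes Y+\xi\otimes K_R$. For large $N$, we have $\mathrm{dist}^2(\xi,E_{R+1})\ge1/2$ with probability at least $9/10$. Projecting $O\hat x-\xi\otimes y^\star$ onto $\xi_{R+1}\otimes Y$ proves the claim. ∎

### C.2 The tensor chain

Let $a_1,\dots,a_n,e$ be unit vectors in a Euclidean space $H$. Set $\beta=L/6\ge\mu$ and $\mathbf A=\sum_iw_ia_ia_i^\top\preceq I$.

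For $\rho>0$, the continuous function $\rho^2\langle e,(\beta\mathbf A+\rho I)^{-1}e\rangle$ lies between $\rho^2/(\beta+\rho)$ and $\rho$. So it equals $\mu$ for some $\rho\in[\mu,2\beta]$. Fix this $\rho$ and define
$$\phi=(\beta\mathbf A+\rho I)^{-1}\beta\mathbf Ae=e-\rho(\beta\mathbf A+\rho I)^{-1}e.\tag{16}$$
Note that $\|\phi\|\le1$.

Fix an ordering of $[n]$. Given $S^1,\dots,S^T$, list the *visits* $(t,i)$ with $i\in S^t$ by round, and by this ordering within a round. Call a tensor $a_{i_1}\otimes\dots\otimes a_{i_j}$ an *admissible word* if $i_1,\dots,i_j$ are the clients of a nondecreasing sequence of visits. A visit may be used repeatedly. Let $\mathcal W_j$ be the span of the admissible words of length $j$.

**Lemma 11.** Let $r\ge1$ and $\delta>0$. Suppose that $\mathrm{dist}^2(\phi^{\otimes r},\mathcal W_r)\ge\delta$ with probability at least $9/10$. Then for every $T$-round method there is a problem as in Theorem 4 on which $\|\hat x-x^\star\|^2\ge\frac\delta4\|x^\star\|^2$ with probability at least $3/4$.

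*Proof.* Let $Y=\bigoplus_{j=1}^{2r}H^{\otimes j}$. For $y=(y_1,\dots,y_{2r})\in Y$, put $y_0=1$ and
$$q_i(y)=\frac\beta2\sum_{j=1}^{2r}\big\|(I\otimes a_i^\top)(y_j-y_{j-1}\otimes e)\big\|^2+\frac\mu2\sum_{j=1}^{2r-1}\|y_j\|^2+\frac\rho2\|y_{2r}\|^2.$$
Here $I\otimes a_i^\top$ contracts the last tensor factor with $a_i$. Each $q_i$ is $\mu$-strongly convex, and its Hessian is at most $(4\beta+\rho)I\preceq LI$. Additive constants play no role below.

*The minimizer.* For fixed $y_{j-1}$, the function
$$\frac\beta2\big\langle y_j-y_{j-1}\otimes e,\,(I\otimes\mathbf A)(y_j-y_{j-1}\otimes e)\big\rangle+\frac\rho2\|y_j\|^2$$
is minimized at $y_j=y_{j-1}\otimes\phi$. Its minimum is
$$\tfrac12\big(\rho-\rho^2\langle e,(\beta\mathbf A+\rho I)^{-1}e\rangle\big)\|y_{j-1}\|^2=\tfrac12(\rho-\mu)\|y_{j-1}\|^2.$$
Adding $\frac\mu2\|y_{j-1}\|^2$ reproduces the same problem one level lower. Backward induction gives $y^\star_j=\phi^{\otimes j}$, which is nonzero because $\delta>0$.

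*The reachable space.* Condition on $S^1,\dots,S^T$. Clients work separately within a round, so we may execute their queries in the order of the visits, padded to exactly $Q$ per visit. Let $K_s$ be spanned by the admissible words, of lengths $1$ to $2r$, that use only visits up to the one containing query $s$.

Level $j$ of $\nabla q_i(y)$ is a linear combination of
$$y_j,\qquad(I\otimes a_ia_i^\top)y_j,\qquad y_{j-1}\otimes a_i,\qquad(I\otimes a_i^\top)y_{j+1},$$
where the last term is absent for $j=2r$. Up to a scalar, these operations keep a word, replace its last letter by $a_i$, append $a_i$, or delete its last letter. Hence $\nabla q_{i_s}(K_{s-1})\subseteq K_s$. The final space is $K=\bigoplus_j\mathcal W_j$.

*The distance.* Prefixes of admissible words are admissible, so $\mathcal W_j\subseteq\mathcal W_r\otimes H^{\otimes(j-r)}$ for $j\ge r$. On the event in the statement,
$$\mathrm{dist}^2(y^\star,K)\ge\delta\sum_{j=0}^r\|\phi\|^{2j}\ge\frac\delta2\sum_{j=1}^{2r}\|\phi\|^{2j}=\frac\delta2\|y^\star\|^2.$$

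There are at most $nQT$ queries, so one value of $N$ in Lemma 10 works for all participation sequences. For the random problem (15), the claimed inequality therefore holds with probability at least $0.81$. By averaging, it holds with at least this probability for some fixed $O$. ∎

**Lemma 12.** Suppose that the list of visits is cut into $B$ consecutive segments, some possibly empty. Let $\Pi_k$ be the orthogonal projector onto the span of the vectors $a_i$ in segment $k$. If $\|\Pi_k\phi\|\le\frac12\|\phi\|$ for all $k$ and $r\ge3B$, then
$$\mathrm{dist}^2(\phi^{\otimes r},\mathcal W_r)\ge\tfrac12\|\phi\|^{2r}.$$

*Proof.* By homogeneity, assume $\|\phi\|=1$. Define operators $\mathbf E_{k,j}$ on $H^{\otimes j}$ as follows. Set $\mathbf E_{B+1,j}=I$ for all $j$. For $k\le B$, set $\mathbf E_{k,0}=0$ and
$$\mathbf E_{k,j}=\Pi_k\otimes\mathbf E_{k,j-1}+(I-\Pi_k)\otimes\mathbf E_{k+1,j-1}.$$
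By induction, each $\mathbf E_{k,j}$ is an orthogonal projector.

We claim that, for $k\le B$, the projector $\mathbf E_{k,j}$ annihilates every admissible word of length $j$ drawn from segments $k,\dots,B$. This holds for $j=0$. For $j\ge1$, the first term vanishes by induction. If the first letter comes from segment $k$, then $I-\Pi_k$ annihilates it. Otherwise $k<B$ and the whole word comes from segments $k+1,\dots,B$, so the second term vanishes by induction. This proves the claim, and hence
$$\mathrm{dist}^2(\phi^{\otimes r},\mathcal W_r)\ge\|\mathbf E_{1,r}\phi^{\otimes r}\|^2.$$

Consider a counter that starts at $1$ and, in each step, moves from $k$ to $k+1$ with probability $1-\|\Pi_k\phi\|^2\ge3/4$. By the recursion, $\|\mathbf E_{1,r}\phi^{\otimes r}\|^2$ is the probability that it reaches $B+1$ within $r$ steps. The expected hitting time is at most $4B/3$. By Markov's inequality, this probability is at least $5/9$. ∎

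### C.3 Proof of Theorem 4(a)

*Step 1: a window that is often uninformative.* Let $m$ attain $\Lambda=(m+1)\sqrt{V(m)}$, and put $h=\lfloor m/2\rfloor$. Then
$$V(h)\le\frac{\Lambda^2}{(h+1)^2}\le4V(m).$$
By Lemma 1(ii), this forces $(1-p_{\min})^{m-h}\ge1/4$, and so $m+1\le4/p_{\min}$.

Let $u$ be a maximizer in Lemma 1(i). Write $X(U)=\mathrm{dist}(\bar u,\mathrm{span}\{u_i:i\in U\})$ and $\alpha=\sqrt{V(m)/2}$. The set $U_m$ contains two independent copies $U',U''$ of $U_h$, and
$$X(U_m)^2\le\alpha^2+X(U')^2\,\mathbf 1\{X(U'')>\alpha\}.$$
Taking expectations gives $V(m)\le\frac12V(m)+4V(m)\Pr(X(U_h)>\alpha)$. Thus
$$\Pr(X(U_h)>\alpha)\ge1/8.\tag{17}$$

*Step 2: the letters.* Since all $w_i\le2/3$, there is a set $\mathcal I$ with $w(\mathcal I)\in[1/3,2/3]$. Order $[n]$ so that $\mathcal I$ comes first. In $H=\mathbb R\oplus\mathbb R^n\oplus\mathbb R$, let
$$e=(1,0,0),\qquad\tilde a_i=\Big(\frac\alpha{24},\ u_i-\bar u,\ \mathbf 1\{i\in\mathcal I\}-w(\mathcal I)\Big),\qquad a_i=\frac{\tilde a_i}{\|\tilde a_i\|}.$$
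We have $\sum_iw_i\tilde a_i=\frac\alpha{24}e$ and $\|\tilde a\|_w^2\le2$. By Cauchy–Schwarz, for every $y\in H$,
$$\Big(\frac{\alpha}{24}\Big)^2\langle e,y\rangle^2=\Big(\sum_iw_i\|\tilde a_i\|\langle a_i,y\rangle\Big)^2\le2\langle y,\mathbf Ay\rangle.$$
That is, $\mathbf A\succeq\lambda ee^\top$ with $\lambda=V(m)/2304$.

Call $U\subseteq[n]$ *blind* if the projection of $e$ onto $\mathrm{span}\{a_i:i\in U\}$ has norm at most $1/8$. Subsets of blind sets are blind.

Let $y=\sum_{i\in U}\theta_i\tilde a_i$ and $\sigma=\sum_{i\in U}\theta_i$. Then $\langle y,e\rangle=\sigma\alpha/24$, and the middle component shows that $\|y\|\ge|\sigma|X(U)$. So $U$ is blind whenever $X(U)>\alpha$. If $U$ lies in $\mathcal I$ or in its complement, the last component shows that $\|y\|\ge|\sigma|/3$. Since $\alpha\le1$, such a set is blind too.

*Step 3: $\phi$ is close to $e$.* Let
$$s=\rho\langle e,(\beta\mathbf A+\rho I)^{-1}e\rangle=\mu/\rho.$$
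From $\mathbf A\succeq\lambda ee^\top$ we get $s\le\rho/(\beta\lambda)$, and therefore $s^2\le\mu/(\beta\lambda)$. This gives
$$s\le\frac{118(m+1)}{\Lambda\sqrt\kappa}\le\frac{472}{p_{\min}\Lambda\sqrt\kappa}\le10^{-4},\tag{18}$$
provided that $C\ge5\cdot10^6$.

By (16), $\|\phi\|\ge\langle\phi,e\rangle=1-s$ and $\|\phi-e\|^2\le s$. So the projection of $\phi$ onto the span of the letters of any blind set has norm at most $1/8+\sqrt s\le\|\phi\|/2$.

*Step 4: counting segments.* Split the infinite sequence $S^1,S^2,\dots$ into *stages*. A stage ends at the first round in which the set of clients seen since it began is no longer blind. The stages are i.i.d., and by (17) each lasts at least $h+1$ rounds with probability at least $1/8$.

Let $k_0=\lceil T/(h+1)\rceil$. The first $T$ rounds are over by the end of the $k_0$-th such long stage. So, in expectation, at most $8k_0$ stages meet these rounds.

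The visits of a stage split into three consecutive segments with blind client sets:

1. all rounds but the last;
2. the visits from $\mathcal I$ in the last round;
3. the remaining visits in the last round.

By Markov's inequality, with probability at least $9/10$ the visits of the first $T$ rounds split into at most $240k_0$ such segments.

Apply Lemmas 12 and 11 with $r=720k_0$. With probability at least $3/4$,
$$\frac{\|\hat x-x^\star\|^2}{\|x^\star\|^2}\ge\frac18(1-s)^{2r}\ge\frac18\exp\Big(-2880\,s-\frac{2880\,sT}{h+1}\Big)\ge\frac1{16}\exp\Big(-\frac{CT}{\Lambda\sqrt\kappa}\Big).$$
The last step uses (18) and $m+1\le2(h+1)$. ∎

### C.4 Proof of Theorem 4(b)

Let $i_0$ be a client with $p_{i_0}=p_{\min}$. Take $H=\mathbb R^2$ with standard basis $e_1,e_2$. Set $a_{i_0}=e_1$, $a_i=e_2$ for $i\ne i_0$, and $e=(e_1+e_2)/\sqrt2$.

Then $\mathbf A$ is diagonal, with entries in $[w_{\min},1]$. Since $\rho\le2\beta$, both coordinates of $\phi$ are at least $w_{\min}/(3\sqrt2)\ge w_{\min}/5$.

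Let $k=\lfloor10p_{\min}T\rfloor+1$. With probability at least $9/10$, client $i_0$ makes fewer than $k$ visits. In that case every admissible word has fewer than $k$ maximal runs of $e_1$, so it is orthogonal to $(e_1\otimes e_2)^{\otimes k}$. Hence
$$\mathrm{dist}^2(\phi^{\otimes2k},\mathcal W_{2k})\ge(w_{\min}/5)^{4k},$$
and Lemma 11 completes the proof. ∎

## D Appendix: Proofs for Section 8

### D.1 Proof of Proposition 6

The lower bound follows from $\Lambda\ge1$ and from Lemma 1(iii), applied to groups and to single clients.

For the upper bound, fix $m\ge1$. Let $k_j\sim\mathrm{Bin}(m,\pi_j)$ count the rounds in which group $j$ is active, and let $r_j=\Pr(k_j\ge1)$. Give each client $i\in\mathcal G_j\cap U_m$ the weight
$$\theta_i=\frac{w_i}{r_j\big(1-(1-q_i)^{k_j}\big)}.$$
These weights depend on more than $U_m$, but by Jensen's inequality their conditional expectation given $U_m$ is at least as accurate.

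The contributions of different groups are independent and unbiased. We use the elementary bound
$$\frac{(1-x)^k}{1-(1-x)^k}\le\frac1{e^{kx}-1}\le\frac2{(kx)^2}.$$
Conditioning on $k_j$, the variance contributed by group $j$ is at most
$$\frac2{(m\pi_j)^2}\Big(\sum_{i\in\mathcal G_j}w_id_i\Big)^2+\frac{\mathbb E[k_j^{-2};\,k_j\ge1]}{r_j^2}\sum_{i\in\mathcal G_j}\frac{2w_i^2d_i^2}{q_i^2}.$$
Since $k^{-2}\le6/((k+1)(k+2))$ for $k\ge1$, the expectation is at most $\min\{r_j,\,6/(m\pi_j)^2\}$. Also $r_j\ge\frac12\min\{1,m\pi_j\}$. So the fraction in front of the second sum is at most $24/(m\pi_j)^2$.

Applying Cauchy–Schwarz to the first term and summing over groups gives
$$m^2V(m)\le2\max_j\frac{w(\mathcal G_j)}{\pi_j^2}+48\max_i\frac{w_i}{p_i^2}.\qquad∎$$

### D.2 Proof of Proposition 7

Let $p=n^{-1/2}\le1/2$. The first sampling is two-stage, with a single group, $\pi=2p$ and $q_i=1/2$. It has $\mathbf P_{ii}=p$ and $\mathbf P_{ij}=p/2$ for $i\ne j$. By Proposition 6, $\Lambda=\Theta(\sqrt n)$.

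For the second sampling, let $s=p/(2(1-p))$ and $r=(p-s)/(1-s)\in[0,1]$. With probability $r$ all clients appear. Otherwise each appears independently with probability $s$. Since
$$r+(1-r)s=p,\qquad r+(1-r)s^2=p/2,$$
the probability matrix is the same.

This sampling can be coupled to contain an independent sampling with probabilities $s\ge p/2$. By Lemma 1(i), enlarging the sets cannot increase $V$. Proposition 6 then gives $\Lambda=\Theta(1)$. ∎

### D.3 Proof of Proposition 8

Let the clients be the labelings of the six edges of the complete graph $K_4$ by elements of $[q]$. To draw $S$, choose a uniform vertex and uniform labels for its three edges, and take all clients that agree with these labels.

For $\mathcal I\subseteq[q]^6$, let $\mathcal I_v$ be its projection onto the edges at vertex $v$. Each edge meets two vertices, so Shearer's inequality [25] gives $|\mathcal I|^2\le\prod_v|\mathcal I_v|$. By the AM–GM inequality,
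$$\Pr(S\cap\mathcal I\ne\emptyset)=\frac14\sum_v\frac{|\mathcal I_v|}{q^3}\ge\frac{\sqrt{|\mathcal I|}}{q^3}=\sqrt{w(\mathcal I)}.$$

Any two samples fix a common edge, so they intersect with probability at most $1/q$. For $m=\lfloor\sqrt q\rfloor$, the sets $S^1,\dots,S^m$ are therefore pairwise disjoint with probability at least $1/2$.

Each client belongs to exactly four possible values of $S$. Let $\chi_i$ be the indicator vector of these four values, and let $d_i=(1,\chi_i/2)/\sqrt2$, so that $\|d\|_w=1$.

Suppose that the $m$ sets are disjoint and that $\theta$ is supported on their union. Put $\sigma_t=\sum_{i\in S^t}\theta_i$ and $\sigma=\sum_t\sigma_t$. Keeping only the first coordinate and the coordinates indexed by $S^1,\dots,S^m$,
$$\Big\|\sum_i\theta_id_i-\bar d\Big\|^2\ge\frac{(\sigma-1)^2}2+\frac18\sum_{t=1}^m(\sigma_t-q^{-3})^2\ge\frac{(\sigma-1)^2+(\sigma-mq^{-3})^2}{8m}\ge\frac1{64m},$$
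where the last step uses $mq^{-3}\le1/2$. Thus $V(m)\ge1/(128m)$, and $\Lambda\ge\sqrt{m/128}=\Omega(n^{1/24})$. ∎
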